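\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Yb}{\overline{Y}}

\begin{document}

\title{A Short Proof of the Moment Conditions for\\ Dynamic Panel Logit Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the main theorem of \citet{HW}, which provides moment conditions free of the fixed effects for the panel logit AR(1) model with any number of time periods. We write the moment function in product form and average out the outcomes backwards in time. What remains is a constant multiple of a one-period residual. The argument takes a few lines, and it uses neither an auxiliary model nor a sum over outcome sequences. The residual formula also yields a short proof that these moment functions span all valid ones, for every value of the regressors, when there is state dependence.
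\end{abstract}

\section{Introduction}

This paper studies why the moment conditions of \citet{HW} hold. The setting is a binary logit model with a lagged dependent variable, strictly exogenous regressors and an individual-specific effect, observed over a fixed number of periods. For every triple of periods $t<s<r$, Honor\'e and Weidner exhibit two functions of the data and the common parameters whose mean is zero whatever the individual effect. Our contribution is a simpler proof of this result, their Theorem~2, in its full generality.\footnote{Numbered results of that paper refer to the December 2023 version of arXiv:2005.05942.}

The theorem matters because it avoids the incidental parameter problem of \citet{NS} in a model where conditional likelihood is of limited help. \citet{HK} showed that conditioning removes the fixed effect when the regressors coincide in two periods, but with continuous regressors the resulting estimator converges more slowly than $\sqrt n$. \citet{Kit} found moment conditions for consecutive periods that need no such matching. Honor\'e and Weidner obtained those for general triples by building on the functional differencing approach of \citet{Bon}.

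Several proofs are available. The original one passes through two general lemmas and a case-by-case integration. \citet{Dano} constructs moment functions from transition probabilities and partial fractions. The simplest proof known to us is that of \citet{DHW}, who compare the model with a second model in which the outcomes are generated in a permuted order. The proof below stays within the original model and keeps the periods in their natural order. It also shows more than the theorem asserts: given the history before period $s$, the mean of the moment function is a constant times the period-$t$ residual.

Section~\ref{sec:model} sets out the model and the moment functions. Section~\ref{sec:valid} contains the whole proof and compares it with earlier ones. Sections~\ref{sec:complete} and~\ref{sec:id} cover the completeness and identification results that accompany the theorem, with proofs in the appendix. Section~\ref{sec:conc} concludes.

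\section{Model and moment functions}\label{sec:model}

We consider one cross-sectional unit, with initial condition $Y_0\in\{0,1\}$, outcomes $Y=(Y_1,\dots,Y_T)\in\{0,1\}^T$, regressors $X\in\mathbb R^{K\times T}$ and fixed effect $A\in\mathbb R$. For $j=1,\dots,T$ the model specifies
\begin{equation}\label{model}
\Pr(Y_j=1\mid Y_0,\dots,Y_{j-1},X,A)=\frac{\exp(z_j+A)}{1+\exp(z_j+A)},
\qquad z_j=X_j'\beta+Y_{j-1}\gamma .
\end{equation}
The joint distribution of $(Y_0,X,A)$ is unrestricted, and the true parameters are $(\beta_0,\gamma_0)$.

Fix $1\le t<s<r\le T$ and write $z_{jk}=z_j-z_k$. The moment functions $m^{(q)}=m^{(q)(t,s,r)}(Y,Y_0,X,\beta,\gamma)$ of \citet{HW}, for $q\in\{0,1\}$, take the values
\begin{equation}\label{moments}
\begin{array}{c|c}
(Y_t,Y_s,Y_r)& m^{(0)}\\ \hline
(0,0,1)& \exp(z_{sr})-1\\
(0,1,\ast)& -1\\
(1,0,0)& \exp(z_{rt})\\
(1,0,1)& \exp(z_{st})
\end{array}
\qquad\qquad
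\begin{array}{c|c}
(Y_t,Y_s,Y_r)& m^{(1)}\\ \hline
(1,1,0)& \exp(z_{rs})-1\\
(1,0,\ast)& -1\\
(0,1,1)& \exp(z_{tr})\\
(0,1,0)& \exp(z_{ts})
\end{array}
\end{equation}
and are zero in all other cases. Here $\ast$ stands for either outcome.

\section{Validity of the moment conditions for $T\ge3$}\label{sec:valid}

\subsection{An identity for binary Markov chains}

Let $Y_0,\dots,Y_T$ be any Markov chain on $\{0,1\}$ whose transition probabilities, which may vary over time, lie strictly between zero and one. Write $\E_j$ for the expectation given $Y_0,\dots,Y_j$, and $\Yb_j=1-Y_j$. The conditional probability, the odds and the scaled residual in period $j$ are
\[
p_j=\E_{j-1}Y_j,\qquad a_j=\frac{p_j}{1-p_j},\qquad e_j=\frac{Y_j-p_j}{p_j}=\frac{Y_j}{a_j}-\Yb_j .
\]
Thus $p_j$ and $a_j$ are known at time $j-1$, and $\E_{j-1}e_j=0$.

\begin{lemma}\label{lem}
For $1\le t<s<r\le T$, let $\pi=\Pr(Y_r=1\mid Y_s=0)$ and
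\begin{equation}\label{M}
M=\Yb_s\Big(\Yb_t+Y_t\,\frac{a_r}{a_t}\Big)\Big(\Yb_r+Y_r\,\frac{a_s}{a_r}\Big)-\Yb_t .
\end{equation}
Then $\E_{s-1}M=\pi\,e_t$.
\end{lemma}

\begin{proof}
Only the second bracket in \eqref{M} is unknown at time $r-1$, and its conditional mean is $(1-p_r)(1+a_s)$. Multiplying the first bracket by $1-p_r$ gives $\Yb_t+p_re_t$. Hence
\begin{equation}\label{step}
\E_{r-1}M=\Yb_s(1+a_s)\,\big(\Yb_t+p_r\,e_t\big)-\Yb_t .
\end{equation}
Applying $\E_s$ replaces $p_r$ by $\pi$, because $\E_sp_r=\E_sY_r=\pi$ on $\{Y_s=0\}$ by the Markov property. Applying $\E_{s-1}$ then replaces $\Yb_s(1+a_s)$ by its conditional mean, which is one. This leaves $\pi e_t$.
\end{proof}

\subsection{Application to the panel logit AR(1) model}

\begin{theorem}[Honor\'e and Weidner]\label{th:valid}
Let $Y$ follow model \eqref{model} with $T\ge3$ and parameters $(\beta_0,\gamma_0)$. For all $1\le t<s<r\le T$, $q\in\{0,1\}$, $y^{(t)}\in\{0,1\}^t$, $x\in\mathbb R^{K\times T}$ and $\alpha\in\mathbb R$,
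\[
\E\Big[m^{(q)(t,s,r)}(Y,Y_0,X,\beta_0,\gamma_0)\,\Big|\,(Y_0,\dots,Y_{t-1})=y^{(t)},\,X=x,\,A=\alpha\Big]=0 .
\]
\end{theorem}

\begin{proof}
Given $X=x$ and $A=\alpha$, the outcomes form a Markov chain with $a_j/a_k=\exp(z_{jk})$. On the four rows of the left table in \eqref{moments}, $M$ equals $a_s/a_r-1$, $-1$, $a_r/a_t$ and $a_s/a_t$, and elsewhere it is zero. So $m^{(0)}=M$, and Lemma~\ref{lem} gives $\E_{t-1}m^{(0)}=\pi\,\E_{t-1}e_t=0$. Exchanging the labels $0$ and $1$ inverts the odds and turns the left table into the right one, so the same holds for $m^{(1)}$.
\end{proof}

This completes the proof of the main theorem. For later use we record the stronger conclusion of the lemma. Conditional on $X=x$ and $A=\alpha$,
\begin{equation}\label{residual}
\begin{aligned}
\E_{s-1}\,m^{(0)(t,s,r)}&=\Pr(Y_r=1\mid Y_s=0)\,\big(Y_t/a_t-\Yb_t\big),\\
\E_{s-1}\,m^{(1)(t,s,r)}&=\Pr(Y_r=0\mid Y_s=1)\,\big(a_t\Yb_t-Y_t\big).
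\end{aligned}
\end{equation}
The logit form enters only in making $a_j/a_k$ free of $\alpha$. The index $z_j$ can therefore be any function of $Y_{j-1}$, $X$ and the parameters, as Honor\'e and Weidner also note.

\subsection{Where the moment functions come from}

The following remark is not needed for the proof, but it shows how \eqref{moments} can be found by hand. The factor $\Yb_s(1+a_s)$ in \eqref{step} is the inverse probability weight of the event $Y_s=0$. Once the chain is made to pass through that state, $Y_r$ is unrelated to the residual $e_t$. The natural moment function is therefore
\[
e_t\,\Yb_s(1+a_s)\,Y_r
=\frac{a_s}{a_t}\,Y_t\Yb_sY_r-\Yb_t\Yb_sY_r+\frac1{a_t}\,Y_t\Yb_sY_r-a_s\,\Yb_t\Yb_sY_r .
\]
Only the last two terms involve $\alpha$. In a product whose other factors are known at time $j-1$, we may exchange $Y_j$ and $a_j\Yb_j$ without changing the mean. In the third term, exchange $Y_r$ for $a_r\Yb_r$. Write the fourth as $a_s\Yb_t\Yb_s\Yb_r-a_s\Yb_t\Yb_s$, then exchange $\Yb_r$ for $Y_r/a_r$ in the first part and $a_s\Yb_s$ for $Y_s$ in the second. The fixed effect has now disappeared, and the result is $m^{(0)}$.

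\subsection{Relation to existing proofs}

\paragraph{\citet{HW}.}
The product \eqref{M} is a rewriting of the exponential expression in their Lemma~3, and the observation that only a Markov structure is needed is theirs. Their proof, by way of their Lemma~4, also starts by summing over the last outcome. It then evaluates the result case by case, splits it into two functions, and integrates these against the joint law of the remaining variables in two different orders. Equation \eqref{step} removes the need for all of this, since each of its two remaining unknown quantities can simply be replaced by a constant.

\paragraph{\citet{Kit} and \citet{Dano}.}
For $r=s+1$, the factor $\Yb_s(\Yb_r+Y_ra_s/a_r)$ in \eqref{M} is the transition function of Dano's Lemma~2, which reformulates a transformation of Kitazawa. Its conditional mean is $1-\pi$, and the cancellation of $1+a_s$ in our proof is the one behind that fact. Dano's Lemma~3 uses partial fractions to build a second function with the same mean, and the difference of the two is $m^{(0)(t,s,s+1)}$. This is the closest precedent for our calculation. Lemma~\ref{lem} needs no second function and handles every $r>s$ at once.

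\paragraph{\citet{DHW}.}
These authors attach a transformed likelihood to each permutation of the periods. They show that it is a probability distribution when the permutation is cyclic (their Lemma~1) and that its ratio to the true likelihood is free of the fixed effects (their Lemma~2). They then compare the marginal distributions of two such models (their Theorem~1). Theorem~\ref{th:valid} follows by comparing the true model with the one that generates the outcomes in the order
\[
1,\dots,t-1,\quad s,\dots,r-1,\quad t,\dots,s-1,\quad r,\dots,T,
\]
and evaluating the likelihood ratio. Their method has wider scope, since it covers multinomial outcomes. For Theorem~\ref{th:valid}, the proof above dispenses with the second model, the permutations and the change of measure, and it delivers \eqref{residual} as well.

\section{Completeness of the moment conditions}\label{sec:complete}

Fix $y_0$, $x$, $\beta$ and $\gamma$. Call $\varphi:\{0,1\}^T\to\mathbb R$ \emph{valid} if $\E[\varphi(Y)\mid Y_0=y_0,X=x,A=\alpha]=0$ for every $\alpha\in\mathbb R$, under model \eqref{model} with these parameters. Honor\'e and Weidner conjectured, on numerical evidence, that their functions with $r=T$ give a basis of the valid functions. The dimension $2^T-2T$ has since been obtained by \citet{Kru}, \citet{DGK} and \citet{Dano}, and Kruiniger also treats this particular basis. Formula \eqref{residual} reduces the statement to a short induction.

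\begin{theorem}\label{th:basis}
Let $T\ge1$ and $\gamma\ne0$. For every $y_0$, $x$ and $\beta$, the functions
\begin{equation}\label{family}
\mathbf 1\{(y_1,\dots,y_{t-1})=h\}\;m^{(q)(t,s,T)},
\qquad q\in\{0,1\},\quad 1\le t<s<T,\quad h\in\{0,1\}^{t-1},
\end{equation}
form a basis of the space of valid functions. This space has dimension $2^T-2T$.
\end{theorem}

The proof is in Appendix~\ref{app:basis}. Like \citet{DGK} and \citet{Dano}, we treat the model probabilities as rational functions of $\exp(\alpha)$, and like Dano we argue from their poles. We do not require the indices of different periods to be distinct, so the model without regressors is included.

\section{Identification}\label{sec:id}

Theorem~\ref{th:valid} is also the input to the identification result of Honor\'e and Weidner, their Theorem~1. Let $T=3$. For $\sigma\in\{-1,1\}^K$, let $\mathcal X_\sigma$ be the set of $x$ such that $\sigma_kx_{k,1}\le\sigma_kx_{k,3}\le\sigma_kx_{k,2}$ and $x_{k,1}\ne x_{k,2}$ for every $k$. Given $q,y_0\in\{0,1\}$, define
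\[
\overline m_\sigma(\beta,\gamma)=\E\big[m^{(q)(1,2,3)}(Y,Y_0,X,\beta,\gamma)\,\big|\,Y_0=y_0,\;X\in\mathcal X_\sigma\big].
\]

\begin{theorem}[Honor\'e and Weidner]\label{th:id}
Let $Y$ follow model \eqref{model} with $T=3$ and parameters $(\beta_0,\gamma_0)$. Suppose that, for every $\sigma$, $\Pr(Y_0=y_0,\,X\in\mathcal X_\sigma)>0$ and $\overline m_\sigma$ is well defined. Then $(\beta_0,\gamma_0)$ is the only common zero of the functions $\overline m_\sigma$.
\end{theorem}

Appendix~\ref{app:id} gives a condensed version of their monotonicity argument, so that all three theorems are proved here.

\section{Conclusion}\label{sec:conc}

The moment functions of \citet{HW} reduce, after averaging over periods $s$ and later, to a transition probability times a one-period residual. This takes a few lines to check and proves their validity for every triple of periods. Comparing the transition probabilities that arise then shows that, when $\gamma\neq0$, no valid moment function is missing.

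\appendix
\section{Proofs of the accompanying results}

\subsection{Proof of Theorem~\ref{th:basis}}\label{app:basis}

All probabilities are conditional on $(y_0,x,\alpha)$ and are viewed as rational functions of $u=\exp(\alpha)$. Put
\[
b_j=\exp(x_j'\beta),\qquad c_j=\exp(x_j'\beta+\gamma),\qquad Q_j=(1+b_ju)(1+c_ju).
\]
Then $b_j\ne c_j$, and $a_1$ is a positive constant times $u$. The functions \eqref{family} are valid by Theorem~\ref{th:valid}.

We use induction on $T$. For $T=1$, validity means $\varphi(0)+a_1\varphi(1)=0$ for all $u>0$, so $\varphi=0$, and the family is empty. Now let $T\ge2$. For valid $\varphi$ and $i\in\{0,1\}$, set $R_i\varphi=\E[\varphi(Y)\mid Y_1=i]$. Validity says that
\begin{equation}\label{R}
R_0\varphi+a_1R_1\varphi=0 .
\end{equation}

\paragraph{Step 1.}
\emph{$R_1\varphi$ lies in the space $V$ of functions $P(u)/(Q_3\cdots Q_T)$, where $P$ is a polynomial of degree less than $2(T-2)$.}

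Let $P=Q_3\cdots Q_T\,R_1\varphi$. From the transition probabilities, both $(1+c_2u)P$ and $(1+b_2u)Q_3\cdots Q_T\,R_0\varphi$ are polynomials. By \eqref{R}, so is $u(1+b_2u)P$. Since $1+c_2u$ and $u(1+b_2u)$ have no common root, $P$ is a polynomial. Since $R_0\varphi$ is bounded on $u>0$, equation \eqref{R} also gives $R_1\varphi\to0$ as $u\to\infty$. This is the bound on the degree.

\paragraph{Step 2.}
\emph{$R_1$ maps the $2(T-2)$ functions $m^{(q)(1,s,T)}$ to a basis of $V$.}

Let $F_s=\Pr(Y_T=1\mid Y_s=0)$ and $G_s=\Pr(Y_T=0\mid Y_s=1)$. By \eqref{residual}, the images are $F_s/a_1$ and $-G_s$, for $s=2,\dots,T-1$. They lie in $V$ by Step~1, and $\dim V=2(T-2)$, so it suffices to show that they are linearly independent.

Put $\Delta_s=1-F_s-G_s$. We have $F_T=G_T=0$, and conditioning on $Y_{s+1}$ gives
\begin{equation}\label{rec}
F_s=F_{s+1}+\frac{b_{s+1}u}{1+b_{s+1}u}\,\Delta_{s+1},
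\qquad
G_s=G_{s+1}+\frac{1}{1+c_{s+1}u}\,\Delta_{s+1}.
\end{equation}
Adding these equations and iterating yields $\Delta_s=\prod_{j=s+1}^T\big[(c_j-b_j)u/Q_j\big]$.

Suppose that $\sum_j(\lambda_jF_j/u+\mu_jG_j)=0$, and let $s$ be the smallest index with $(\lambda_s,\mu_s)\ne(0,0)$. Multiply the relation by $uQ_{s+2}\cdots Q_T$ and substitute \eqref{rec} for $F_s$ and $G_s$. Every term containing $F_j$ or $G_j$ with $j>s$ becomes a polynomial. Therefore the remaining term, a nonzero constant times
\[
u^{T-s}\left(\frac{\lambda_s\,b_{s+1}}{1+b_{s+1}u}+\frac{\mu_s}{1+c_{s+1}u}\right),
\]
is a polynomial too. The points $-1/b_{s+1}$ and $-1/c_{s+1}$ are distinct and nonzero, so $\lambda_s=\mu_s=0$. This is a contradiction.

\paragraph{Step 3.}
Let $\varphi$ be valid. By Steps~1 and~2, there is exactly one linear combination $\psi$ of the functions \eqref{family} with $t=1$ such that $R_1(\varphi-\psi)=0$. By \eqref{R}, $R_0(\varphi-\psi)=0$ as well. Thus, for each $i\in\{0,1\}$, the restriction of $\varphi-\psi$ to $y_1=i$ is valid in the model for periods $2,\dots,T$ with initial condition $i$. By the induction hypothesis, $\varphi-\psi$ is a unique linear combination of the functions \eqref{family} with $t\ge2$.

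By Theorem~\ref{th:valid}, $R_1$ annihilates all the functions with $t\ge 2$. So the $t=1$ part of any expansion of $\varphi$ must be $\psi$, and the whole expansion is unique. Finally, the dimension satisfies $\ell_1=0$ and $\ell_T=2(T-2)+2\ell_{T-1}$, which gives $\ell_T=2^T-2T$. \qed

\subsection{Proof of Theorem~\ref{th:id}}\label{app:id}

Theorem~\ref{th:valid} gives $\overline m_\sigma(\beta_0,\gamma_0)=0$ for every $\sigma$. Put $\eta=1-2q$ and $\kappa=\mathbf 1\{y_0=q\}$. By \eqref{moments}, the parameters enter $m^{(q)(1,2,3)}$ only through the exponentials of
\[
\eta\,(x_2-x_3)'\beta,\qquad
\eta\,(x_3-x_1)'\beta-(1-\kappa)\gamma,\qquad
\eta\,(x_2-x_1)'\beta+\kappa\gamma .
\]
Each exponential appears, with coefficient one, at a single outcome sequence.

Let $(\beta,\gamma)\ne(\beta_0,\gamma_0)$. Choose $\rho\in\{-1,1\}$ with $\rho(2\kappa-1)(\gamma-\gamma_0)\ge0$, and then choose $\sigma$ with $\rho\eta\sigma_k(\beta_k-\beta_{0,k})\ge0$ for all $k$. For $x\in\mathcal X_\sigma$, passing from $(\beta_0,\gamma_0)$ to $(\beta,\gamma)$ moves all three exponents weakly in the direction $\rho$. At least one moves strictly: the third if $\beta\ne\beta_0$, and otherwise the one containing $\gamma$. Every outcome sequence has positive probability given $(Y_0,X,A)$, so $\rho\,\overline m_\sigma(\beta,\gamma)>0$. \qed

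\end{document}
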